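\documentclass[12pt]{article}

\usepackage{mathtools,amssymb,amsthm}
\usepackage{bm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\numberwithin{equation}{section}

\title{A Short Proof of Consistency for\\
  Quadratic Discriminant Analysis by Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Quadratic discriminant analysis by projection (QDAP) classifies
  heteroscedastic data along the single direction with the smallest
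  estimated Gaussian classification error. Wu and Hao, who proposed
  the method, proved that this direction converges almost surely to
  the optimal one whenever the latter is unique. Their proof analyzes
  an apparent singularity of the error formula and then establishes
  uniform convergence of the estimated error. We give a proof that
  needs neither step. Once one class is standardized, the error is
  the integral of a function lying below the standard normal
  density. It is therefore continuous in the direction and the model
  parameters jointly, and consistency follows by passing to the limit
  in one inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

Linear and quadratic discriminant analysis (LDA and QDA) are the two
classical ways to separate Gaussian populations. LDA, which goes back
to \citet{fisher1936}, uses a one-dimensional (1D) projection of the
data and is optimal when the classes have a common covariance
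matrix. QDA exploits differences between the covariance matrices, but
the number of coefficients in its rule grows quadratically with the
dimension. \citet{wu2022} combined the two. Their method, QDAP,
estimates the direction along which 1D QDA makes the fewest errors
and classifies the data along that direction.

The main theorem of \citet[Theorem~2]{wu2022} states that the
estimated direction is strongly consistent. The obstacle in their
proof is the closed form of the error, whose denominators vanish when
the two projected variances agree. They prove continuity at such
points by computing limits in three cases. They then show that the
estimated error converges uniformly over all directions, using
Egorov's theorem, eigenvalue bounds and two lemmas on compositions of
uniformly convergent maps. A third lemma passes from the error
functions to their minimizers.

In this work, we prove the same theorem under the same assumptions
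from an integral form of the error. The integrand has no singularity,
and one fixed function dominates it for all directions and all
parameter values. Dominated convergence then replaces both the limit
computations and the uniform convergence argument. The only other
general results we use are the strong law of large numbers and the
compactness of the unit sphere. No result of \citet{wu2022} is
assumed.

\section{Classification along a Direction}\label{sec:setting}

\subsection{The Error of 1D QDA for Gaussian Data}

Consider two equally likely classes $Y\in\{0,1\}$ and a feature vector
$\bX\in\R^p$ whose law in class $k$ is $\cN(\bmu_k,\bSigma_k)$. Write
$\btheta=(\bmu_0,\bmu_1,\bSigma_0,\bSigma_1)$, and let $\Theta$ be the
set of such parameters with $\bSigma_0$ and $\bSigma_1$ symmetric and
positive definite. The standard normal density and distribution
function are denoted by $\phi$ and $\Phi$. For $\btheta\in\Theta$ and
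$\balpha\in\R^p\setminus\{\bzero\}$, put
\[
  d=\balpha^{\sT}(\bmu_1-\bmu_0),\qquad
  \sigma_k=\sqrt{\balpha^{\sT}\bSigma_k\balpha},\qquad
  D=\sigma_0^2-\sigma_1^2 .
\]
When $D\ne0$, the number $\Delta=d^2+D\log(\sigma_0^2/\sigma_1^2)$ is
positive, and we set
\[
  a_\pm=\frac{\sigma_0d\pm\sigma_1\sqrt\Delta}{D},\qquad
  b_\pm=\frac{\sigma_1d\pm\sigma_0\sqrt\Delta}{D}.
\]
In this notation, the criterion of \citet{wu2022} is
\begin{equation}\label{eq:closed}
  E(\balpha;\btheta)=
  \begin{dcases}
    \Phi\left(-\frac{|d|}{2\sigma_0}\right), & D=0,\\
    \frac12\bigl\{1+\Phi(a_+)-\Phi(a_-)-\Phi(b_+)+\Phi(b_-)\bigr\},
    & D\ne0.
  \end{dcases}
\end{equation}
We take \eqref{eq:closed} as the definition of $E$. To obtain a more
convenient form, standardize the projected feature with respect to
class~0. The variable $\balpha^{\sT}(\bX-\bmu_0)/\sigma_0$ has density
$\phi$ in class~0, and in class~1 it has density
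\begin{equation}\label{eq:h}
  h(z)=\frac{\sigma_0}{\sigma_1}\,
  \phi\left(\frac{\sigma_0z-d}{\sigma_1}\right).
\end{equation}

\begin{proposition}\label{prop:overlap}
  For all $\balpha\ne\bzero$ and $\btheta\in\Theta$,
  \begin{equation}\label{eq:overlap}
    E(\balpha;\btheta)=\frac12\int_{\R}\min\{\phi(z),h(z)\}\,\mathrm{d}z .
  \end{equation}
  Consequently, $E$ is jointly continuous on
  $(\R^p\setminus\{\bzero\})\times\Theta$.
\end{proposition}

The 1D QDA rule chooses the class with the larger density, so the
right side of \eqref{eq:overlap} is its error probability. Thus the
proposition includes the error formula of \citet[Theorem~1]{wu2022}.

\subsection{Estimation of the Direction}

Multiplying $\balpha$ by a nonzero scalar either leaves $h(z)$
unchanged or replaces it by $h(-z)$. By \eqref{eq:overlap},
$E(\,\cdot\,;\btheta)$ is therefore a function on the projective space
$\PP^{p-1}$ of lines through the origin. We represent lines by unit
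vectors, so that the topology of $\PP^{p-1}$ is given by the distance
$\min\{\|\balpha-\bbeta\|,\|\balpha+\bbeta\|\}$. Since the unit sphere
is compact, $E(\,\cdot\,;\btheta)$ attains its minimum for every
$\btheta\in\Theta$.

For $k=0,1$, let $\bx_k^1,\bx_k^2,\dots$ be observations from class
$k$. Let
$\hat\btheta^n=(\hat\bmu_0^n,\hat\bmu_1^n,\hat\bSigma_0^n,\hat\bSigma_1^n)$
collect the sample means and sample covariance matrices of the first
$n$ observations of the two classes. QDAP projects the data onto a
minimizer of the plug-in error
$\hat E^n=E(\,\cdot\,;\hat\btheta^n)$.

\section{Theoretical Properties}\label{sec:theory}

We can now state the consistency theorem. Its proof and that of
Proposition~\ref{prop:overlap} are given in full in the appendix.

\begin{theorem}[{\citealp[Theorem~2]{wu2022}}]\label{thm:main}
  Let $\btheta\in\Theta$, and for $k=0,1$ let $\bx_k^1,\bx_k^2,\dots$
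  be i.i.d.\ with law $\cN(\bmu_k,\bSigma_k)$. Suppose that
  $\balpha_0$ is the only minimizer of $E(\,\cdot\,;\btheta)$ in
  $\PP^{p-1}$. Then, for any choice of minimizers $\hat\balpha_0^n$ of
  $\hat E^n$,
  \[
    \hat\balpha_0^n\to\balpha_0\quad\text{in $\PP^{p-1}$,
      almost surely, as $n\to\infty$.}
  \]
\end{theorem}

We add three remarks on the assumptions. First, the data enter the
proof only through the almost sure convergence
$\hat\btheta^n\to\btheta\in\Theta$. The conclusion therefore holds for
non-Gaussian classes with finite second moments, with $\balpha_0$
still defined through \eqref{eq:closed}, and for unequal class sizes
that both tend to infinity. Second, for class probabilities $\pi_0$
and $\pi_1$ the error of 1D QDA is $\int\min\{\pi_0\phi,\pi_1h\}$. This
integrand also lies below $\phi$, so the same proof applies with
$\pi_0$ included in $\btheta$, whether it is known or is estimated by
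a strongly consistent estimator. \citet{wu2022} mention the extensions
to non-Gaussian data and to unequal class probabilities. Third, if the
optimal direction is not unique, inequality \eqref{eq:limit} below
still shows that, almost surely, every limit point of
$\hat\balpha_0^n$ is optimal.

\section{Discussion}\label{sec:discussion}

The proof is short because it treats the true and estimated errors as
one continuous function of the pair $(\balpha,\btheta)$. The direction
and the parameters can then pass to the limit together, and no bound
on $\hat E^n-E$ is required. The closed form \eqref{eq:closed} is used
once, at fixed parameter values, to verify \eqref{eq:overlap}. Its
behavior as $D\to0$ never has to be examined. Like the original
theorem, the result concerns fixed $p$ and global minimizers; it does
not assert that a particular numerical algorithm finds them.

The individual ingredients are classical. Expressing the Bayes error
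as the integral of the smaller weighted class density is standard
\citep[Chapter~2]{devroye1996}, and the integral in
\eqref{eq:overlap} is known as the overlapping coefficient
\citep{inman1989}. Our evaluation of it in Appendix~\ref{app:prop} is
a condensed version of the calculation behind Theorem~1 of
\citet{wu2022}. The subsequence argument in Appendix~\ref{app:thm} is
the usual one for the maximum theorem of \citet{berge1963}, and
Lemma~3 of \citet{wu2022} is a version of it for uniformly convergent
functions. Our contribution is to observe that the standardized
integral gives joint continuity at once, so that this argument applies
directly.

Several other works study projections for Gaussian
classification. The closest earlier one is \citet{guseman1975}, who
considered the population problem of choosing a linear map to minimize
the Bayes error of the projected classes. Other criteria include the
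classification likelihood \citep{hofmeyr2020} and the
Kullback--Leibler divergence \citep{chen2024}. More recently,
\citet{wang2026} proved consistency results for a sparse multi-group
method whose projection solves a penalized convex problem, and is thus
a different estimator. The original proof of Theorem~\ref{thm:main} is
the only earlier one that we know.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:overlap}}\label{app:prop}

\emph{The identity.} If $D=0$, then $h(z)=\phi(z-t)$ with
$t=d/\sigma_0$. Hence $\min\{\phi(z),h(z)\}=\phi(|z-t/2|+|t|/2)$, which
integrates to $2\Phi(-|t|/2)$, as required.

If $D\ne0$, then
\[
  2\sigma_1^2\log\frac{\phi(z)}{h(z)}
  =Dz^2-2\sigma_0d\,z+d^2-\sigma_1^2\log\frac{\sigma_0^2}{\sigma_1^2}
\]
is a quadratic with discriminant $4\sigma_1^2\Delta>0$ and roots
$a_\pm$. For $D>0$ we have $\phi<h$ exactly on $(a_-,a_+)$, and for
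$D<0$ we have $h<\phi$ exactly on $(a_+,a_-)$. Both densities
integrate to one, so in either case
\[
  \int_{\R}\min\{\phi,h\}=1+\int_{a_-}^{a_+}(\phi-h),
\]
where the last integral is oriented. Since
$(\sigma_0a_\pm-d)/\sigma_1=b_\pm$, the right side equals
$1+\Phi(a_+)-\Phi(a_-)-\Phi(b_+)+\Phi(b_-)$. This proves
\eqref{eq:overlap}.

\medskip\noindent
\emph{Continuity.} The quantities $d$, $\sigma_0$ and $\sigma_1$ are
continuous in $(\balpha,\btheta)$, and $\sigma_1>0$. By \eqref{eq:h},
the integrand in \eqref{eq:overlap} is thus continuous in
$(\balpha,\btheta)$ for each $z$. It lies between $0$ and $\phi(z)$,
so $E$ is continuous by dominated convergence. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

The strong law of large numbers, applied to $\bx_k^i$ and
$\bx_k^i(\bx_k^i)^{\sT}$, gives $\hat\btheta^n\to\btheta$ almost
surely. Fix an outcome for which this holds. Positive definiteness is
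an open condition on symmetric matrices, so for all large $n$ we have
$\hat\btheta^n\in\Theta$, and $\hat E^n$ is defined and has a
minimizer.

By compactness of the sphere, every subsequence of the unit vectors
$\hat\balpha_0^n$ has a further subsequence $\hat\balpha_0^{n_j}$
converging to a unit vector $\balpha_*$. By
Proposition~\ref{prop:overlap} and the minimizing property of
$\hat\balpha_0^{n_j}$,
\begin{equation}\label{eq:limit}
  E(\balpha_*;\btheta)
  =\lim_{j\to\infty}E(\hat\balpha_0^{n_j};\hat\btheta^{n_j})
  \le\lim_{j\to\infty}E(\balpha_0;\hat\btheta^{n_j})
  =E(\balpha_0;\btheta).
\end{equation}
Uniqueness forces $\balpha_*=\pm\balpha_0$. Thus every subsequence of
$\hat\balpha_0^n$ has a further subsequence converging to $\balpha_0$
in $\PP^{p-1}$, and so the whole sequence converges to
$\balpha_0$. \qed

\end{document}
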